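\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calV}{\mathcal V}
\newcommand{\Xtp}{X_{\mathrm{tp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Generic Exponential Turnpike for Discrete-Time Linear Problems with Convex Constraints and Possibly Boundary Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time linear systems with a convex stage cost and a closed convex constraint set with nonempty interior. Either the constraint set is compact, or its state projection is closed and the cost is quadratic, with positive definite control weight and nonzero state weight. We prove that, for Lebesgue almost every choice of the system matrices and of the linear term of the cost, the exponential turnpike property holds on every compact subset of the interior of the viability kernel. The reference may lie anywhere in the constraint set. The main tool is a frequency test that is equivalent to strict pre-dissipativity, under disturbances, of the problem and of its dual.
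\end{abstract}

\section{Introduction}
An optimal control problem has the turnpike property when its long optimal trajectories spend most of their time near one steady state. The notion comes from the theory of economic growth \cite{McKenzie} and is now a standard tool in model predictive control; see the surveys \cite{FG,TZsurvey}. In its exponential form, it bounds the distance to the steady state at time $k$ of a horizon $N$ by $C(\rho^k+\rho^{N-k})$, with $\rho<1$. Such bounds have been obtained by linearizing the optimality system \cite{TZ}, by sensitivity analysis \cite{GSS,SAZ}, and from dissipativity together with bounds on a value function \cite{Damm}. Recent work relaxes the convexity and controllability requirements \cite{Pal,Sun}.

Dissipativity \cite{Willems} is well suited to problems with constraints. For Linear Quadratic (LQ) problems with an interior reference, Gr\"une and Guglielmi \cite{GG} related it, and the turnpike property, to detectability and stabilizability. Li and Guglielmi \cite{LG} took up the case of a reference on the boundary of a convex constraint set, which was left open in \cite{FG}. They derive the measure turnpike property from the KKT conditions, detectability, and exponential stabilizability of the initial set. For convex control constraints in continuous time, a turnpike theorem without an exponential rate is proved in \cite{EKPZ}.

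At a boundary reference, the available exponential estimates need further hypotheses. Examples are the value function bounds of \cite{Damm}, or smooth constraints satisfying linear independence and second order conditions uniformly in the horizon \cite{SAZ}. Some hypothesis is necessary, since the exponential rate can fail in dimension one (see \cite{BCST} and Example~\ref{ex:fail}). In addition, it is observed in \cite{LG} that spectral conditions alone cannot characterize the constrained turnpike, because it depends on the initial set. Two questions remain. How typical is the exponential rate, and from which initial states does it hold?

Our main result, Theorem~\ref{thm:main}, answers both up to null sets. Fix a convex body as constraint set and any finite convex stage cost. For almost every linear system and almost every linear perturbation of the cost, the exponential turnpike property holds on all compact subsets of the interior of the viability kernel. It cannot hold outside that kernel. The same is true for unbounded constraint sets with closed state projection, if the cost is LQ with a nonzero state weight. We assume no smoothness, constraint qualification, dissipativity or stabilizability, and for compact constraint sets the cost may be linear. To our knowledge, this is the first generic exponential turnpike theorem for arbitrary convex constraints. The generic theorems of Zaslavski \cite{Zaslavski} concern Baire category in infinite dimensional spaces of costs and give no exponential rate.

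The proof rests on a frequency theorem for convex supply rates, Theorem~\ref{thm:diss}. It shows that growth conditions along steady states and pure oscillations produce storage functions for the problem and for its dual. For linear supply rates on cones, a result of Kalman--Yakubovich--Popov type is given in \cite{VMR}. Several ideas that we use are older. Cyclic paths are the classical obstruction to convergence in growth theory \cite{McKenzie}. The joint use of primal and dual arcs goes back to \cite{Rock73}. Minty's parametrization \cite{Minty} is a known route to genericity in static optimization \cite{DL}. The interior of the viability kernel is exploited in \cite{BGW}.

Section~\ref{sec:setting} introduces the problem. Section~\ref{sec:steady} defines the frequency test and describes the optimal steady state for almost all data. Section~\ref{sec:main} contains the dissipativity and turnpike theorems, followed by two examples.

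\section{Mathematical setting}\label{sec:setting}
Let $n,m\ge1$, $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. We write $w=(x,u)$, $E=[I\ \ 0]$ and $F=[A\ \ B]$. Throughout, $S\subset\R^{n+m}$ is closed and convex with nonempty interior, $X:=ES$, and $\ell_0:\R^{n+m}\to\R$ is convex. Given $c\in\R^{n+m}$, $x_0\in\R^n$ and $N\ge1$, we consider the problem
\begin{equation}\label{ocp}
\text{minimize}\ \sum_{k=0}^{N-1}\ell(w_k),\qquad \ell(w):=\ell_0(w)+\ip cw,
\end{equation}
over the admissible pairs, that is, subject to
\begin{equation}\label{dyn}
x_{k+1}=Ax_k+Bu_k,\quad w_k\in S\ \ (k<N),\quad x_N\in X.
\end{equation}
A \emph{trajectory} is a sequence that obeys the dynamics, whether or not it lies in $S$. The problem is \emph{LQ} if $\ell_0(x,u)=x^TQx+u^TRu$ with $Q\succeq0$ and $R\succ0$.

\begin{assumption}\label{ass}
Either $S$ is compact, or the problem is LQ and $X$ is closed. If $X$ is unbounded, then $(A,Q)$ is detectable.
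\end{assumption}

Under this assumption, an optimal pair exists whenever an admissible pair does.

\begin{defn}
The \emph{exponential turnpike property} holds at $w_e$ on $\Xtp\subset X$ if there are $C>0$ and $\rho\in(0,1)$ such that, for all $x_0\in\Xtp$ and $N\ge1$, optimal pairs exist and all of them satisfy
\begin{equation}\label{exp}
|w_k-w_e|\le C(\rho^k+\rho^{N-k}),\qquad 0\le k<N.
\end{equation}
\end{defn}

This implies the measure turnpike property of \cite{LG}, with $O(\log(1/\varepsilon))$ exceptional times at tolerance $\varepsilon$.

The \emph{viability kernel} $\calV$ is the convex set of initial states of bounded infinite trajectories in $S$. Letting $N\to\infty$ along a subsequence shows that \eqref{exp} forces $\Xtp\subset\calV$. A compact subset of $\inte\calV$ has a neighborhood contained in the convex hull of finitely many points of $\calV$. Hence the infinite trajectories from that neighborhood can be chosen with a common bound.

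Let $f$ equal $\ell$ on $S$ and $+\infty$ elsewhere, and define $f_0$ from $\ell_0$ in the same way. Complete an admissible pair by a point $w_N\in S$ with $Ew_N=x_N$. An \emph{adjoint sequence} is a sequence $p_0,\dots,p_N$ such that, with $p_{N+1}:=0$, the vectors $\nu_k:=E^Tp_k-F^Tp_{k+1}$ satisfy
\begin{equation}\label{adj}
\nu_k\in\partial f(w_k)\ \ (k<N),\qquad \nu_N\in N_S(w_N).
\end{equation}
Here $N_S$ is the normal cone. For every trajectory $w'$,
\begin{equation}\label{tele}
\ip{\nu_k}{w_k'}=\ip{p_k}{x'_k}-\ip{p_{k+1}}{x'_{k+1}}.
\end{equation}

Dissipation will be measured by the convex function
\[
h(y):=\frac{|y|^2}{1+|y|},
\]
on any Euclidean space. It satisfies $t^2h(y)\le h(ty)\le t\,h(y)$ for $0\le t\le1$, and $h(y+y')\le2h(y)+2h(y')$. The letter $C$ denotes constants that may change from line to line, and that do not depend on $N$ or on $x_0\in\Xtp$.

\section{Constrained optimal steady state}\label{sec:steady}
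For $\gamma\in\C$, set $M_\gamma:=\gamma E-F$ and $M:=M_1$. The steady states are the points of $S\cap\ker M$. If $\calV\ne\emptyset$, then a limit of time averages is a steady state. Under Assumption~\ref{ass}, $\ell$ has compact sublevel sets on $S\cap\ker M$, so it has a minimizer there whenever this set is nonempty. We call such a minimizer an \emph{optimal steady state}.

A \emph{KKT point} $(w_e,\lambda)$ consists of a steady state $w_e=(x_e,u_e)$ and a vector $\lambda$ with $M^T\lambda\in\partial f(w_e)$. Under \emph{Slater's condition} $\inte S\cap\ker M\ne\emptyset$, every optimal steady state has such a multiplier \cite[Theorem 28.2]{Rock}. Given a KKT point, we write
\[
\omega=w-w_e,\qquad \xi=x-x_e,\qquad \pi=p-\lambda,
\]
and we define the rotated cost
\[
L(\omega):=f(w_e+\omega)-f(w_e)-\ip{M^T\lambda}{\omega}.
\]
Both $L$ and its conjugate $L^*$ are nonnegative and vanish at $0$. In the LQ case, $L\ge\ell_0$.

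Let $P:=(I+\partial L)^{-1}$ be the proximal map of $L$, which is $1$-Lipschitz. The Moreau envelopes
\begin{align*}
G(y)&:=\min_\omega\{L(\omega)+\tfrac12|y-\omega|^2\},\\
G_*(y)&:=\min_\nu\{L^*(\nu)+\tfrac12|y-\nu|^2\}
\end{align*}
are convex, and the minima are attained at $P(y)$ and at $y-P(y)$ \cite[\S31]{Rock}. Hence
\begin{equation}\label{env}
\begin{aligned}
\tfrac12|y-P(y)|^2&\le G(y)\le\tfrac12|y|^2,\\
\tfrac12|P(y)|^2&\le G_*(y)\le\tfrac12|y|^2.
\end{aligned}
\end{equation}

\begin{defn}
A map $\Phi$ \emph{detects the real vector} $y$ if $\liminf_{t\downarrow0}|\Phi(ty)|/t>0$. It \emph{detects the oscillation} $y$, where $y$ is a complex vector, if
\[
\liminf_{t\downarrow0}\ \frac1t\max_{\theta\in\R}\big|\Phi\big(t\re(e^{i\theta}y)\big)\big|>0 .
\]
\end{defn}

\begin{defn}\label{def:test}
A KKT point passes the \emph{frequency test} if the following two conditions hold.
\begin{itemize}
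\item[(T1)] $I-P$ detects every nonzero real vector of $\ker M$, and $P$ detects $M^Tq$ for every nonzero $q\in\R^n$.
\item[(T2)] Whenever $|\gamma|=1$, the map $I-P$ detects every nonzero oscillation in $\ker M_\gamma$, and $P$ detects the oscillation $M_\gamma^Tq$ for every nonzero $q\in\C^n$.
\end{itemize}
\end{defn}

\begin{rem}\label{rem:test}
If $P$ is differentiable at $0$ with derivative $D$, the test says that
\begin{equation}\label{rank}
\begin{bmatrix}M_\gamma\\ I-D\end{bmatrix}\ \text{ and }\ DM_\gamma^T\ \text{ have full column rank}
\end{equation}
whenever $|\gamma|=1$. For an LQ problem with an interior reference, these are the Hautus tests for $(A,Q)$ and $(A,B)$ on the unit circle.

In any LQ problem we have $\kappa\ell_0(y)\le G(y)\le|y|\,|y-P(y)|$ for some $\kappa>0$. So the conditions on $I-P$ hold if $(A,Q)$ has no unobservable eigenvalue of modulus one. Suppose also that $S$ is polyhedral, and let $K$ be the cone of tangent vectors to $S$ at $w_e$ that are orthogonal to $M^T\lambda-\nabla\ell(w_e)$. Near $0$, the map $P$ is then positively homogeneous and vanishes exactly on the polar of $K$. The conditions on $P$ become $MK=\R^n$ and $M_\gamma(\operatorname{span}_\C K)=\C^n$ for $|\gamma|=1$.
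\end{rem}

We call a subspace $\Lambda\subset\R^{n+m}$ \emph{hyperbolic} if $(\Lambda+i\Lambda)\cap\ker M_\gamma=\{0\}$ whenever $|\gamma|=1$. We write $\Pi_\Lambda$ for the orthogonal projection onto $\Lambda^\perp$.

Replacing $M$ by $sM$, with $s\ne0$ real, leaves the steady states unchanged. It replaces $M_\gamma$ by $s(M+\zeta E)$, where $\zeta=(\gamma-1)/s$. The next lemma shows that almost every such rescaling removes the obstructions at $\gamma\ne1$.

\begin{lem}\label{lem:pencil}
Let a matrix polynomial $T(\zeta)$ have full column rank at $\zeta=0$. Then, for all but finitely many real $s\neq0$, it has full column rank at all the points $(\gamma-1)/s$ with $|\gamma|=1$.
\end{lem}
\begin{proof}
The rank drops at finitely many points $\zeta_j\ne0$. Each equation $|1+s\zeta_j|=1$ has at most one real root $s\neq0$.
\end{proof}

\begin{prop}\label{prop:generic}
Fix $S$ and $\ell_0$. For almost every $(A,B,c)$, the pair $(A,B)$ is controllable and the following statements hold.
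\begin{itemize}
\item[(a)] Every KKT point with $w_e\ne0$ passes the frequency test.
\item[(b)] If $w_e=0$ has a multiplier, then it has one for which $L\ge\kappa|\Pi_\Lambda\,\cdot\,|$, with $\kappa>0$ and $\Lambda$ hyperbolic.
\item[(c)] If a steady state exists and Slater's condition fails, then $0\in S$. Moreover, the tangent cone $K$ of $S$ at $0$ satisfies $K\cap\ker M=\{0\}$, and $K\cap(-K)$ is hyperbolic.
\end{itemize}
\end{prop}
\begin{proof}
Controllability fails only on a proper algebraic subset. When it holds, $M$ is onto, and Slater's condition is equivalent to $0\in\inte(MS)$. We use $M$ as a parameter in place of $(A,B)$.

Two kinds of null sets will occur: boundaries of convex sets, and Borel sets that meet each line through the origin in finitely many points. The sets to which we apply Fubini's theorem are Borel. Indeed, they are built by countably many Boolean operations from projections of closed sets and from the derivative of a Lipschitz map. By Lemma~\ref{lem:pencil}, for each fixed subspace $\Lambda$,
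\begin{equation}\label{aehyp}
\Lambda\cap\ker M=\{0\}\ \Rightarrow\ \Lambda\text{ is hyperbolic, for a.e. }M.
\end{equation}

\emph{(a)} Let $P_0:=(I+\partial f_0)^{-1}$ and fix a coordinate $j$. Suppose that the $j$-th coordinate of $P_0(y)$ is nonzero. For $M'\in\R^{n\times(n+m-1)}$, there is then a unique matrix $M=M(y,M')$ that satisfies $MP_0(y)=0$ and whose columns other than the $j$-th form $M'$. It is linear in $M'$. The map
\[
\Psi(y,M',\lambda):=\big(M,\ M^T\lambda-y+P_0(y)\big)
\]
is locally Lipschitz, from an open subset of $\R^{(n+1)(n+m)}$ to a space of the same dimension.

Let $(w_e,\lambda)$ be a KKT point for the data $(M,c)$, and let the $j$-th coordinate of $w_e$ be nonzero. Put $y:=w_e+M^T\lambda-c$. Then $P_0(y)=w_e$, $\Psi(y,M',\lambda)=(M,c)$, and $P=P_0(y+\cdot)-P_0(y)$. So if the test fails, then $(y,M',\lambda)$ lies in one of three sets.

The first set consists of the points where $P_0$ is not differentiable at $y$. It is null by Rademacher's theorem. Outside it, put $D:=P_0'(y)$.

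The second set consists of the points where \eqref{rank} holds for $\gamma=1$ but fails elsewhere on the unit circle. For fixed $(y,\lambda)$, it meets each line $\R M'$ in a finite set by Lemma~\ref{lem:pencil}. So it is null.

The third set consists of the points where \eqref{rank} fails for $\gamma=1$. There $\Psi$ is differentiable. A variation $(\delta y,0,\delta\lambda)$ with $MD\,\delta y=0$ does not change $M$ to first order, and it changes $c$ by $M^T\delta\lambda-(I-D)\delta y$. If $Mv=0$ and $Dv=v$ with $v\ne0$, take $(\delta y,\delta\lambda)=(v,0)$. If $DM^Tq=0$ with $q\ne0$, take $(\delta y,\delta\lambda)=(M^Tq,q)$. In both cases we find a nonzero vector in the kernel of $\Psi'$.

By the area formula \cite[\S3.3]{EG}, the measure of $\Psi(Z)$ is at most $\int_Z|\det\Psi'|$ for every measurable $Z$. Thus all three sets have null image. Taking the union over $j$ proves (a).

\emph{(b)} Assume $0\in S$ and let $\Gamma:=\partial f_0(0)$. Let $\Lambda^\perp$ be the subspace parallel to the affine hull of $\Gamma$. The origin has a multiplier exactly when $c$ lies in the convex set $\ran M^T-\Gamma$. For almost every such $(M,c)$, the vector $c$ is interior to this set. Then $\ran M^T+\Lambda^\perp=\R^{n+m}$, so $\Lambda\cap\ker M=\{0\}$ and \eqref{aehyp} applies. Furthermore, $M^T\lambda-c\in\ri\Gamma$ for some $\lambda$ \cite[Corollary 6.6.2]{Rock}. For this multiplier,
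\[
L(\omega)\ge\sup_{g\in\Gamma}\ip{g-(M^T\lambda-c)}{\omega}\ge\kappa|\Pi_\Lambda\omega|.
\]

\emph{(c)} Let $S'$ be a closed convex set. We claim that, for almost every $M$, either $S'\cap\ker M\subset\{0\}$ or $0\in\inte(MS')$. Fix a coordinate $j$, a sign, and the columns $M'$ other than the $j$-th. Split $w$ into its $j$-th coordinate $w^j$ and the remaining part $w'$. The set
\[
\{-M'w'/w^j:\ w\in S',\ \pm w^j>0\}
\]
is convex. It contains the $j$-th column of $M$ exactly when $S'\cap\ker M$ has a point with $\pm w^j>0$. Almost every such column is interior to the set. Then, for every small $\delta\in\R^n$, some $w\in S'$ with $\pm w^j>0$ satisfies $Mw=-w^j\delta$. Hence $0\in\inte(MS')$, which proves the claim.

In the situation of (c), the claim for $S'=S$ shows that $0$ is the only steady state. Now take $S'=K$. If $0\in\inte(MK)$, then the convex cone generated by $MS$ is dense, so it equals $\R^n$. This gives $0\in\inte(MS)$, which is excluded. Therefore $K\cap\ker M=\{0\}$, and \eqref{aehyp} completes the proof.
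\end{proof}

\section{Main results}\label{sec:main}
We begin with a standard iteration over time windows.

\begin{lem}\label{lem:window}
Let $a_k,s_k\ge0$ and $C_0>1$ satisfy
\[
\sum_{k=i}^ja_k\le C_0\Big(a_i+a_j+\sum_{k=i}^{j-1}s_k\Big),\quad 0\le i<j\le N.
\]
Then, with $\rho=1-1/C_0$ and $C$ depending only on $C_0$,
\[
a_k\le C\Big(\rho^ka_0+\rho^{N-k}a_N+\sum_{l=0}^{N-1}\rho^{|k-l|}s_l\Big).
\]
\end{lem}
\begin{proof}
Fix $k$. With indices restricted to their ranges, put $\sigma_r:=\sum_{|l-k|\le r}a_l$ and
\[
\beta_r:=a_0\mathbf 1_{r>k}+a_N\mathbf 1_{r>N-k}+\sum_{|l-k|\le r}s_l .
\]
For $r\ge1$, the hypothesis gives $\sigma_r\le C_0(\sigma_r-\sigma_{r-1}+\beta_r)$, that is, $\sigma_{r-1}\le\rho\sigma_r+\beta_r$. Since $\sigma_r$ is bounded, $a_k=\sigma_0\le\sum_{r\ge1}\rho^{r-1}\beta_r$.
\end{proof}

In particular, suppose that a trajectory $\omega$ with states $\xi$ satisfies
\begin{equation}\label{lone}
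\sum_{k=i}^{j-1}|\omega_k|\le C(|\xi_i|+|\xi_j|),\qquad 0\le i<j\le N.
\end{equation}
We apply the lemma to $a_k=|\xi_k|$, and then use \eqref{lone} with $j=i+1$. With a new constant, this gives
\begin{equation}\label{decay}
|\omega_k|\le C(\rho^k|\xi_0|+\rho^{N-k}|\xi_N|).
\end{equation}

\begin{lem}\label{lem:cone}
Let $\Lambda$ be hyperbolic. Then every trajectory satisfies
\begin{equation}\label{wiener}
\sum_{k=i}^{j-1}|\omega_k|\le C\Big(|\xi_i|+|\xi_j|+\sum_{k=i}^{j-1}|\Pi_\Lambda\omega_k|\Big).
\end{equation}
Let $K$ be a closed convex cone with $K\cap(-K)=\Lambda$ and $K\cap\ker M=\{0\}$, and let $K^+$ be its positive dual cone. Then $K^++\ran M^T=\R^{n+m}$, and every trajectory in $K$ satisfies \eqref{lone}.
\end{lem}
\begin{proof}
The matrix $T(\gamma)$ obtained by stacking $\Pi_\Lambda$ and $M_\gamma$ is injective on the unit circle. Its left inverse
\[
\big(T(1/\gamma)^TT(\gamma)\big)^{-1}T(1/\gamma)^T
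\]
is rational and has no pole on the circle, so its Laurent coefficients are summable. Thus a finitely supported sequence $\omega$ is the convolution of a fixed summable kernel with the sequence $(\Pi_\Lambda\omega_k,\,E\omega_{k+1}-F\omega_k)$. Extending $\omega_i,\dots,\omega_{j-1}$ by zero gives \eqref{wiener}.

The convex cone $K^++\ran M^T$ has dual cone $K\cap\ker M=\{0\}$. It is therefore dense, and so it is the whole space. Choose $b\in\ri K^+$ and write $-b=b'-M^Tq$ with $b'\in K^+$. Then $M^Tq=b+b'\in\ri K^+$. Since $K^+$ spans $\Lambda^\perp$, we can rescale $q$ so that $\ip{M^Tq}{\omega}\ge|\Pi_\Lambda\omega|$ on $K$. Along a trajectory in $K$ this yields
\[
\sum_{k=i}^{j-1}|\Pi_\Lambda\omega_k|\le\ip q{\xi_i-\xi_j},
\]
and \eqref{lone} follows from \eqref{wiener}.
\end{proof}

The next lemma is the key step. It holds for every pair $(A,B)$.

\begin{lem}\label{lem:kyp}
Let $H$ be convex with $0\le H\le\kappa|\cdot|^2$. Suppose that $\sqrt H$ detects every nonzero real vector of $\ker M$, and every nonzero oscillation in $\ker M_\gamma$ for $|\gamma|=1$. Then there are $s>0$ and $V:\R^n\to\R$ with $|V|\le2h$ such that, for all $\omega$ and $d$,
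\begin{equation}\label{store}
V(F\omega+d)-V(E\omega)\le H(\omega)+2h(d)-s\,h(\omega).
\end{equation}
\end{lem}
\begin{proof}
For a sequence $\omega$ and an integer $T\ge1$, put
\[
\Gamma_j(\omega):=\sum_{k=j-T}^{j+T}H(\omega_k)+\sum_{k=j-T}^{j+T-1}h(E\omega_{k+1}-F\omega_k).
\]

\emph{Step 1.} We claim that, for some $T$ and all sequences $\omega$,
\begin{equation}\label{claim}
|\omega_0|\ge\tfrac12t,\ \ t:=\max_{|k|\le T}|\omega_k|\quad\Rightarrow\quad h(t)\le T\,\Gamma_0(\omega).
\end{equation}
Otherwise each $T$ has a counterexample $\omega^T$, with maximum $t_T>0$. If $t_T>1$, we replace $\omega^T$ by $\omega^T/t_T$. By convexity, this divides $\Gamma_0$ by at least $t_T$. So we may assume that $t_T\le1$ and $\Gamma_0(\omega^T)<t_T^2/T$.

The convex functions $t_T^{-2}H(t_T\,\cdot)$ lie between $0$ and $\kappa|\cdot|^2$. Along a subsequence, they converge locally uniformly to a convex function $g$ with the same bounds, and $\omega^T/t_T$ converges pointwise. The limit $v$ is a bounded trajectory on $\mathbb Z$, with $|v_0|\ge\frac12$ and $g(v_k)=0$ for all $k$. Because $t_T\le1$, the function $\sqrt g$ detects every vector and every oscillation that $\sqrt H$ detects.

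Let $K$ be the closed cone generated by the convex set $\{g=0\}$. Take $y\in K$, and let $y'$ be a positive multiple of a zero of $g$. For small $\tau>0$,
\[
g(\tau y)\le\tfrac12g(2\tau y')+\tfrac12g(2\tau(y-y'))\le2\kappa\tau^2|y-y'|^2 .
\]
We can take $y'$ arbitrarily close to $y$, so $g(\tau y)=o(\tau^2)$. Hence $K\cap\ker M=\{0\}$.

If $y_1,y_2\in K\cap(-K)$, then all the vectors $\re(e^{i\theta}(y_1+iy_2))$ lie in the convex hull of $\pm2y_1,\pm2y_2$. So $\sqrt g$ does not detect the oscillation $y_1+iy_2$. Hence $K\cap(-K)$ is hyperbolic.

By Lemma~\ref{lem:cone}, the estimate \eqref{decay} applies to $v$ on every interval $[-N,N]$. Letting $N\to\infty$ gives $v_0=0$. This contradiction proves \eqref{claim}.

\emph{Step 2.} Let $\omega$ be a nonzero finitely supported sequence. Given $k$, choose $j$ to maximize $2^{-|j-k|/(2T)}h(\omega_j)$, and put $t:=\max_{|l-j|\le T}|\omega_l|$. Then $h(\omega_j)\ge2^{-1/2}h(t)\ge h(t/2)$, so \eqref{claim} applies at time $j$. Therefore
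\[
h(\omega_k)\le T\sum_{j\in\mathbb Z}2^{-|j-k|/(2T)}\,\Gamma_j(\omega).
\]
Summing over $k$, we find $s>0$ such that
\begin{equation}\label{garding}
s\sum_kh(\omega_k)\le\sum_k\big[H(\omega_k)+h(E\omega_{k+1}-F\omega_k)\big].
\end{equation}

\emph{Step 3.} We use Willems' available storage. Let $V(\xi)$ be the supremum of
\[
\sum_{k=0}^{N-1}\big[s\,h(\omega_k)-H(\omega_k)-2h(d_k)\big]-2h(\xi_N)
\]
over $N\ge0$ and over all sequences with $\xi_0=\xi$, $E\omega_k=\xi_k$ and $\xi_{k+1}=F\omega_k+d_k$. The choice $N=0$ gives $V\ge-2h$. For $N\ge1$, extend $\omega$ by zero. The terms $E\omega_{k+1}-F\omega_k$ are then $\xi,d_0,\dots,d_{N-2}$ and $d_{N-1}-\xi_N$, so \eqref{garding} gives $V\le h$. Inserting one step at the beginning of a sequence proves \eqref{store}.
\end{proof}

\begin{thm}\label{thm:diss}
For a KKT point $(w_e,\lambda)$, the following statements are equivalent.
\begin{itemize}
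\item[(i)] The frequency test holds.
\item[(ii)] There are $C,s>0$ and $V,V_*:\R^n\to\R$ with $|V|+|V_*|\le Ch$ such that, for all $\omega,d,\pi,\pi',\eta$,
\begin{gather}
V(F\omega+d)-V(E\omega)\le L(\omega)+C|d|^2-s\,h(\omega),\label{primal}\\
\begin{aligned}
V_*(\pi)-V_*(\pi')\le{}&L^*(E^T\pi-F^T\pi'-\eta)\\
&+C|\eta|^2-s\,h(\pi)-s\,h(\pi').
\end{aligned}\label{dual}
\end{gather}
\item[(iii)] For each $r>0$ there are $C>0$ and $\rho\in(0,1)$ with the following property. Let $N\ge1$, let $|\omega_k|,|\xi_k|,|\pi_k|\le r$, and suppose that for $0\le k<N$
\begin{gather*}
\xi_k=E\omega_k,\qquad\xi_{k+1}=F\omega_k+d_k,\\
E^T\pi_k-F^T\pi_{k+1}-\eta_k\in\partial L(\omega_k).
\end{gather*}
Then, for $0\le k<N$,
\begin{multline*}
|\omega_k|+|\pi_k|\le C\Big(\rho^k(|\xi_0|+|\pi_0|)\\
+\rho^{N-k}(|\xi_N|+|\pi_N|)+\sum_l\rho^{|k-l|}(|d_l|+|\eta_l|)\Big).
\end{multline*}
\end{itemize}
\end{thm}
\begin{proof}
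(i)$\Rightarrow$(ii). By \eqref{env}, Lemma~\ref{lem:kyp} applies to $H=G$. Since $G\le L$, it gives \eqref{primal}.

For \eqref{dual}, consider the system with state $\pi'$, control $\zeta$ and successor $\pi=A^T\pi'+\zeta$. Put
\[
H(\pi',\zeta):=G_*(\zeta,-B^T\pi')=G_*(E^T\pi-F^T\pi').
\]
The nonzero modes of this system at frequency $\gamma$ are the pairs $(q,\gamma q-A^Tq)$ with $q\ne0$. For such a pair, $(\zeta,-B^Tq)=M_\gamma^Tq$. So Lemma~\ref{lem:kyp} applies again, by \eqref{env} and the test. We conclude with the bounds $G_*(\nu)\le L^*(\nu-\eta)+\frac12|\eta|^2$ and $h(\pi)+h(\pi')\le Ch((\pi',\zeta))$.

(ii)$\Rightarrow$(iii). By Fenchel's equality,
\begin{multline*}
L(\omega_k)+L^*(E^T\pi_k-F^T\pi_{k+1}-\eta_k)\\
=\ip{\pi_k}{\xi_k}-\ip{\pi_{k+1}}{\xi_{k+1}}+\ip{\pi_{k+1}}{d_k}-\ip{\eta_k}{\omega_k}.
\end{multline*}
Put $a_k:=|\xi_k|^2+|\pi_k|^2$, $s_k:=|d_k|^2+|\eta_k|^2$ and
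\[
\Phi_k:=\ip{\pi_k}{\xi_k}+V(\xi_k)-V_*(\pi_k),
\]
so that $|\Phi_k|\le Ca_k$. On the ball of radius $r$ we have $h\ge|\cdot|^2/(1+r)$. We add \eqref{primal} and \eqref{dual} and use Young's inequality. For some $\kappa>0$, this gives
\[
\kappa\big(|\omega_k|^2+|\pi_k|^2\big)\le\Phi_k-\Phi_{k+1}+Cs_k .
\]
Summation yields the hypothesis of Lemma~\ref{lem:window}, which bounds $a_k$. The same inequality gives $|\omega_k|^2\le C(a_k+a_{k+1}+s_k)$. Taking square roots proves (iii).

(iii)$\Rightarrow$(i). Suppose that $P$ does not detect the oscillation $M_\gamma^Tq$, with $q\ne0$. Let $t\downarrow0$ along a sequence that witnesses this, and put
\[
\pi_k:=t\re(e^{i\theta}\gamma^{-k}q),\quad\omega_k:=\eta_k:=P(E^T\pi_k-F^T\pi_{k+1}).
\]
Suppose instead that $I-P$ does not detect a nonzero oscillation $w\in\ker M_\gamma$. Then put $y_k:=t\re(e^{i\theta}\gamma^kw)$ and
\[
\pi_k:=0,\qquad\omega_k:=P(y_k),\qquad\eta_k:=\omega_k-y_k .
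\]
In both cases the system in (iii) holds, with $\xi_k:=E\omega_k$ and with $d_k,\eta_k=o(t)$ uniformly in $k$. For even $N$, we can choose $\theta$ so that $|\omega_{N/2}|+|\pi_{N/2}|\ge\kappa t$, with $\kappa>0$ independent of $N$. Then (iii) gives $\kappa\le C\rho^{N/2}$, which is false for large $N$. A failure of (T1) is treated in the same way, with $\gamma=1$ and $\theta=0$.
\end{proof}

For $d=0$, inequality \eqref{primal} is strict pre-dissipativity in the sense of \cite{LG}, with storage function $V(x-x_e)-\ip\lambda x$. Inequality \eqref{dual} is the corresponding property of the dual problem, and it supplies the exponential rate. To apply (iii), we need bounds that are uniform in the horizon.

\begin{lem}\label{lem:apriori}
Let Assumption~\ref{ass} hold, let $(w_e,\lambda)$ be a KKT point, and let $\Xtp\subset\inte\calV$ be compact.
\begin{itemize}
\item[(a)] Admissible pairs with $x_0\in\Xtp$ and $\sum_k(\ell(w_k)-\ell(w_e))\le C$ have uniformly bounded states.
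\item[(b)] Suppose that Slater's condition holds and that $(A,B)$ is stabilizable. Then every optimal pair with $x_0\in\Xtp$ has an adjoint sequence, and every such sequence satisfies $|x_k|+|p_k|\le C$ for $0\le k\le N$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We may assume that $X$ is unbounded. Choose $J$ such that $A+JQ$ is Schur stable. We have
\[
\xi_{k+1}=(A+JQ)\xi_k-JQ\xi_k+B(u_k-u_e).
\]
Since $L\ge\ell_0$, it follows that $\max_k|\xi_k|^2\le C(1+\sum_kL(\omega_k))$. On the other hand,
\[
\sum_kL(\omega_k)=\sum_k(\ell(w_k)-\ell(w_e))-\ip\lambda{\xi_0-\xi_N}
\]
is at most $C(1+|\xi_N|)$. This proves (a).

(b) Let $w^\circ=(x^\circ,u^\circ)\in\inte S$ be a steady state. For a small fixed $\theta>0$, every $x_0\in\Xtp$ equals $(1-\theta)x'+\theta x^\circ$, where $x'$ starts an infinite trajectory $w'$ in $S$ with a uniform bound. The trajectory $\bar w:=(1-\theta)w'+\theta w^\circ$ starts at $x_0$ and is uniformly bounded. Moreover, $S$ contains the closed ball of a fixed radius $r>0$ around each $\bar w_k$.

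View \eqref{ocp} as a problem on $S^{N+1}$ with affine equality constraints. It has the interior feasible point $\bar w$, so Lagrange multipliers exist \cite[Theorem 28.2]{Rock}. They form an adjoint sequence.

Suppose first that the optimal states are uniformly bounded. By Assumption~\ref{ass}, $\ell(w_k)$ is then uniformly bounded below. We apply the subgradient inequality for \eqref{adj} at the points of the ball around $\bar w_k$, and obtain
\[
r|\nu_k|\le\ip{\nu_k}{w_k-\bar w_k}+C,\qquad0\le k\le N.
\]
By \eqref{tele} and $x_0=\bar x_0$, for $0\le i<j\le N+1$ we get
\[
\sum_{k=i}^{j-1}|\nu_k|\le C\big(\mathbf 1_{i>0}|p_i|+|p_j|+j-i\big).
\]
Choose $J'$ such that $A+BJ'$ is Schur stable. From
\[
p_k=(A+BJ')^Tp_{k+1}+[I\ \ J'^T]\,\nu_k
\]
we deduce that $\sum_{k=i}^j|p_k|\le C(|p_j|+\sum_{k=i}^{j-1}|\nu_k|)$. Hence Lemma~\ref{lem:window} applies to the sequence $(0,|p_0|,\dots,|p_N|,0)$, with $s_k=1$. It gives $|p_k|\le C$.

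It remains to bound the states. Intersect $S$ with a closed ball that contains $w_e$ and all the balls around the points $\bar w_k$. The argument above applies to this compact constraint set. By the subgradient inequality at $w_e$, its optimal pairs satisfy
\[
\sum_k(\ell(w_k)-\ell(w_e))\le\ip{p_0}{\xi_0}-\ip{p_N}{\xi_N}\le C.
\]
These pairs are admissible for the original problem. So its optimal pairs obey the same cost bound, and (a) applies.
\end{proof}

\begin{thm}\label{thm:suff}
Let Assumption~\ref{ass} hold, and let $(w_e,\lambda)$ be a KKT point that satisfies one of the following conditions.
\begin{itemize}
\item[(a)] The frequency test holds.
\item[(b)] Slater's condition holds, $(A,B)$ is stabilizable, and $L\ge\kappa|\Pi_\Lambda\,\cdot\,|$ with $\kappa>0$ and $\Lambda$ hyperbolic.
\item[(c)] The tangent cone $K$ of $S$ at $w_e$ satisfies $K\cap\ker M=\{0\}$, and $K\cap(-K)$ is hyperbolic.
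\end{itemize}
Then $w_e$ is the only optimal steady state, and the exponential turnpike property holds at $w_e$ on every compact set $\Xtp\subset\inte\calV$. In case (a), adjoint sequences exist, and $|p_k-\lambda|$ also satisfies the bound \eqref{exp}.
\end{thm}
\begin{proof}
On steady states, $L(\omega)=\ell(w)-\ell(w_e)$. So uniqueness follows from \eqref{primal} in case (a), and from $\Lambda\cap\ker M=\{0\}$ in case (b). In case (c) there is no other steady state. For the rest of the proof, let $\Xtp\neq\emptyset$.

(a) If Slater's condition failed, separation would give $q\ne0$ with $M^Tq\in N_S(w_e)$. Then $tM^Tq\in\partial L(0)$, so $P(tM^Tq)=0$ for all $t>0$. This contradicts (T1).

Next, suppose that $M_\gamma^Tq=0$ with $q\ne0$. The case $|\gamma|=1$ contradicts (T2). If $|\gamma|>1$, then $q^Tx_k=\gamma^kq^Tx_0$ along trajectories. This forces $q^Tx_0=0$ on $\calV$, although $\calV$ has interior points. Hence $(A,B)$ is stabilizable.

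By Lemma~\ref{lem:apriori}, the states and the adjoints are uniformly bounded. Since $E^T\pi_k-F^T\pi_{k+1}\in\partial L(\omega_k)$, we have
\begin{equation}\label{gap}
L(\omega_k)\le\ip{\pi_k}{\xi_k}-\ip{\pi_{k+1}}{\xi_{k+1}}.
\end{equation}
Together with \eqref{primal}, this bounds $h(\omega_k)$, and hence $|\omega_k|$. Now Theorem~\ref{thm:diss}(iii) applies with $d_k=\eta_k=0$.

(b) The states and the adjoints are again bounded by Lemma~\ref{lem:apriori}. Summing \eqref{gap} gives
\[
\kappa\sum_{k=i}^{j-1}|\Pi_\Lambda\omega_k|\le C(|\xi_i|+|\xi_j|).
\]
With \eqref{wiener} we obtain \eqref{lone}, and therefore \eqref{decay}.

(c) Every admissible pair has $\omega_k\in K$, so it satisfies \eqref{lone} by Lemma~\ref{lem:cone}. In particular, the uniformly bounded infinite trajectories from $\Xtp$ satisfy $\sum_k|\omega_k|\le C$. Since $\ell$ is locally Lipschitz, the optimal cost is at most $N\ell(w_e)+C$. The optimal states are then bounded by Lemma~\ref{lem:apriori}(a), and \eqref{decay} concludes the proof.
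\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Fix a closed convex set $S$ with nonempty interior and a convex function $\ell_0:\R^{n+m}\to\R$. Assume one of the following.
\begin{itemize}
\item $S$ is compact.
\item The problem is LQ, $X$ is closed, and either $X$ is bounded or $Q\ne0$.
\end{itemize}
Then the following holds for Lebesgue almost every $(A,B,c)$. If there is no steady state, then $\calV=\emptyset$. Otherwise there is a unique optimal steady state $w_e$, and the exponential turnpike property holds at $w_e$ on every compact subset of $\inte\calV$.

If moreover $w_e\ne0$, then $\inte\calV\ne\emptyset$, statements (i)--(iii) of Theorem~\ref{thm:diss} hold, and $|p_k-\lambda|$ also satisfies the bound \eqref{exp}.
\end{thm}
\begin{proof}
If $Q\ne0$, then $(A,Q)$ is observable outside a proper algebraic set of matrices $A$. So Assumption~\ref{ass} and Proposition~\ref{prop:generic} hold for almost all data. Take such data, assume that a steady state exists, and let $w_e$ be an optimal one.

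Suppose that Slater's condition holds. Then $w_e$ has a multiplier. If $w_e\ne0$, Proposition~\ref{prop:generic}(a) puts us in case (a) of Theorem~\ref{thm:suff}. If $w_e=0$, Proposition~\ref{prop:generic}(b) puts us in case (b). By controllability, all states near an interior steady state can be steered to it within $S$. Hence $\inte\calV\ne\emptyset$.

Suppose that Slater's condition fails. By Proposition~\ref{prop:generic}(c), we have $w_e=0$, and the tangent cone $K$ satisfies condition (c) of Theorem~\ref{thm:suff}. A multiplier exists, because $N_S(0)=-K^+$ and $K^++\ran M^T=\R^{n+m}$ by Lemma~\ref{lem:cone}.
\end{proof}

\begin{rem}
The boundary of the convex set $\calV$ is null. So, for almost all data and almost all $x_0$, the exponential turnpike property holds from $x_0$ if and only if $x_0\in\calV$.

The theorem makes no claim on $\partial\calV$, and the conclusion can fail there for an open set of data. Take $x_{k+1}=ax_k+bu_k$ with $(a,b)$ near $(2,1)$, $S=[-2,2]\times[-1,1]$, $\ell_0=x^2+u^2$, and $c$ small. Then $x_e$ is close to $0$. However, every admissible pair from the point $x_0=b/(a-1)\in\partial\calV$ has $x_k\ge x_0$.
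\end{rem}

\begin{rem}
Suppose that $S$ is compact, that the conclusion of Theorem~\ref{thm:main} holds, and that $x_e\in\inte\calV$. Then the measure turnpike property at $w_e$ on any set $\Xtp\subset\calV$ implies the exponential one. Indeed, the optimal state enters a fixed closed ball in $\inte\calV$ within a bounded number of steps, and the remaining arc is again optimal.
\end{rem}

It is not necessary to perturb all the entries of $(A,B)$. If a constant term is allowed in the dynamics, a single step size suffices.

\begin{cor}
Let $S$ be compact, and fix $\ell_0$ and $M\in\R^{n\times(n+m)}$. For almost every $(b,c)\in MS\times\R^{n+m}$ and all but finitely many $s>0$, the problem with dynamics $x_{k+1}=x_k+s(b-Mw_k)$ has the exponential turnpike property on every compact subset of $\inte\calV$.
\end{cor}
\begin{proof}
Almost every $b\in MS$ lies in $\inte(MS)$. Then an optimal steady state $w_e$ exists and satisfies $M^T\lambda-c\in\partial f_0(w_e)$ for some $\lambda$. With $y=w_e+M^T\lambda-c$, the data $(b,c)$ are the image of $(y,\lambda)$ under the Lipschitz map
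\[
(y,\lambda)\mapsto\big(MP_0(y),\ M^T\lambda-y+P_0(y)\big)
\]
from $\R^{2n+m}$ to itself. If \eqref{rank} fails at $\gamma=1$, the variations used in Proposition~\ref{prop:generic}(a) lie in the kernel of its derivative. So, by the area formula, for almost all data $P_0$ is differentiable at $y$ and \eqref{rank} holds at $\gamma=1$.

Moving the origin to $w_e$ gives a problem of the form \eqref{ocp}--\eqref{dyn}, with matrix $sM$ and multiplier $\lambda/s$. The map $P$ does not depend on $s$. By Lemma~\ref{lem:pencil}, the frequency test holds for all but finitely many $s$, and Theorem~\ref{thm:suff} applies.
\end{proof}

The first example shows that perturbing the cost alone is not enough. It also shows that the frequency test covers degenerate constraints.

\begin{example}\label{ex:fail}
Let $x_{k+1}=-x_k+u_k$, $S=\R\times[0,\infty)$ and
\[
\ell(x,u)=x^2+u^2+c_1x+c_2u .
\]
Here $\calV=\R$, Slater's condition holds, and every state can be steered to $0$ in two steps.

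Let $c_2>1+|c_1|$. Then $w_e=0$, and the hypotheses of \cite{LG} hold on $\Xtp=[-1,1]$. Take $x_0=1/(2N)$ and $u\equiv0$. The solution of $p_k+p_{k+1}=2x_k+c_1$ with $p_N=0$ satisfies $|p_k|\le1+|c_1|<c_2$. It is therefore an adjoint sequence, and $u\equiv0$ is optimal. Thus $|x_k|=1/(2N)$ for all $k$, and \eqref{exp} fails on $\Xtp$ for an open set of costs. In Remark~\ref{rem:test} we have $K=\R\times\{0\}$, and the test fails at $\gamma=-1$.

For $c=0$ we have $K=S$. The test holds, and so does \eqref{exp} on every bounded initial set. In this case strict complementarity fails. The active constraints are also not linearly independent uniformly in $N$, because the mode $-1$ cannot be controlled with $u=0$.
\end{example}

The second example has its reference at a vertex. It shows that the test is not necessary when only the state and the control are estimated.

\begin{example}
We return to the last example of \cite{LG}, where
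\[
S=\{(x,u)\in\R^{3+1}:\ x^3\ge|(x^1,x^2)|,\ |u|\le1\}
\]
and superscripts denote coordinates. The pair $(x^1,x^2)$ evolves by a contracting rotation, $x^3_{k+1}=x^3_k-u_k$, and
\[
\ell(x,u)=(x^3+1)^2+(u+1)^2-2 .
\]
The control $u\equiv0$ shows that $\calV=X$. Assumption~\ref{ass}, Slater's condition and stabilizability all hold.

The point $w_e=0$ with $\lambda=(0,0,2)$ is a KKT point, and $L(\omega)\ge2x^3\ge\sqrt2\,|x|$ on $S$. The subspace $\Lambda=\{x=0\}$ is hyperbolic, because $B\ne0$. So Theorem~\ref{thm:suff}(b) improves the measure turnpike of \cite{LG} to an exponential one on compact subsets of $\inte X$. Small changes of the first two coordinates of $\lambda$ give other multipliers, so (T1) fails.
\end{example}

\end{document}
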